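# The EGOP Cannot Be Estimated at the Intrinsic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous index learning, a regression function on $\mathbb R^D$ is constant on the normal fibers of an unknown $d$-dimensional manifold. Kokot, Hemmady, Thiyageswaran and Meila learn such functions by steering a kernel with a localized expected gradient outer product (EGOP), and their main analysis queries an oracle for this matrix. We determine how accurately data can replace the oracle. If the function has $s$ bounded derivatives and the tangent field has $r$, the minimax error is, up to logarithms,
$$n^{-1/2}+n^{-\frac{4(s-1)}{4s+m}},\qquad m=\min\{D,\ d+d/r\}.$$
Under a reach condition alone, the effective dimension is therefore $\min\{D,2d\}$. It is $d$ for a flat manifold, and the function itself can be learned at the $d$-dimensional rate. The lower bound holds for every prescribed localization, with known design and Gaussian noise.

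## 1 Problem and approach

Suppose that $f(x)=\mathbb E[Y\mid X=x]$ factors as $g\circ\pi$, where $\pi$ is the nearest point projection onto an unknown $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$. Kokot et al. (2026) call this the *supervised noisy manifold hypothesis* (SNMH). Their method is built on the EGOP of a localization $\mu$,
$$\mathcal L(\mu)=\int\nabla f\,\nabla f^T\,d\mu .$$
Apart from momentum, each step sets the covariance of the next localization to $h\mathcal L(\mu)^{-1}$, with eigenvalues capped at $\zeta$. They state an intrinsic rate when $\mathcal L(\mu)$ is known exactly. Their Appendix C transfers it to data under an assumed bound on the gradient error.

We ask how far the SNMH can reduce the error in $\mathcal L(\mu)$. Without structure, the classical rate for a quadratic functional of the gradient is $n^{-1/2}+n^{-4(s-1)/(4s+D)}$. For regression, the SNMH replaces $D$ by $d$, so one might expect the same here. This is false. In the setting of Kokot et al., with $s=4$ and $D\ge2d$, the rates up to logarithms are as follows.

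| Model | Effective dimension | Minimax EGOP error |
|---|---|---|
| No structure | $D$ | $n^{-1/2}+n^{-12/(16+D)}$ |
| Unknown flat $\mathcal M$ | $d$ | $n^{-1/2}+n^{-12/(16+d)}$ |
| Unknown $\mathcal M$, reach bounded below | $2d$ | $n^{-1/2}+n^{-12/(16+2d)}$ |

A count suggests why. At scale $\delta$, the fibers form $\delta^{-d}$ tubes. If the tangent field has $r$ bounded derivatives, there are about $\exp(\delta^{-d/r})$ possible systems of tubes. The noise energy in one system fluctuates by $\delta^{-d/2}/n$. If the systems behaved independently, the largest fluctuation would be $\delta^{-(d+d/r)/2}/n$. They are far from independent, and the main task is to show that this loss occurs anyway, until $d+d/r$ reaches $D$.

Section 3 gives the estimator, Section 4 states the results, and Appendix A proves them. The contributions are:

1. A lower bound with effective dimension $m=\min\{D,d+d/r\}$, for all estimators and all prescribed localizations. It rules out even constant-factor recovery of the regularized EGOP (Theorem 1).
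2. A random manifold whose normal fibers overlap little with those of any fixed competitor, in the sense of exponential moments (Lemma 3).
3. An estimator that attains the bound up to logarithms for each fixed smooth localization (Theorem 2).

## 2 Background and Related Work

Regression under the SNMH is known to admit intrinsic rates. Cloninger and Klock (2021) obtain them with deep networks. Wu and Maggioni (2026) give a polynomial-time method for vector responses and identify the minimax exponent for prediction. They also report gaps in Theorems 2 and 3 of Kokot et al.; we use neither theorem. For flat indices, Serdyukova (2026) shows that an unknown orientation costs a logarithm in pointwise estimation. The price found here is a power of $n$.

EGOP estimators were studied by Samarov (1993) and Trivedi et al. (2014), and for multi-index models by Zhu et al. (2026). The unstructured theory of quadratic functionals goes back to Bickel and Ritov (1988) and Donoho and Nussbaum (1990). We know of no earlier minimax result for the EGOP under an unknown curved index.

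Several ideas are borrowed. The second moment method is standard (Ingster and Suslina, 2003). Maximizing a quadratic statistic over many models follows Laurent and Massart (2000). The closest precedent for the lower bound is Arias-Castro et al. (2008), who show that an unknown lattice path is undetectable unless each vertex carries nearly constant signal. Their prior gives equal weight to all dyadic scales, building on the unpredictable walks of Benjamini et al. (1998) and Häggström and Mossel (1998). We use the same weighting. Our hidden object is a field of affine spaces that must be normal to a $d$-dimensional manifold. It has no time ordering, so we control its overlaps by a martingale in scale.

## 3 The Steered EGOP Estimator

Fix a smooth even kernel $K$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,2s$. Put $K_\delta=\delta^{-D}K(\cdot/\delta)$ and $G=\nabla K_\delta*f$. For vector fields, write
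$$\langle F,F'\rangle=\tfrac12\int(FF'^T+F'F^T)\,d\mu,\qquad \|F\|_\mu^2=\operatorname{tr}\langle F,F\rangle .$$

Take small constants $\ell\ll\ell_0$. Divide $\operatorname{supp}\mu$ into finitely many patches, each inside a cube of half-side $\ell$ centered in $\operatorname{supp}\mu$. On a patch, move the center to the origin and put $\mathcal Z=[-\ell_0,\ell_0]^d$.

A *steering* of the patch consists of a splitting of the coordinates $x=(u,v)\in\mathbb R^d\times\mathbb R^{D-d}$ and a slope field $A:\mathcal Z\to\mathbb R^{d\times(D-d)}$. The field is taken from a minimal sup-norm $\delta$-net within a large fixed ball of $C^r(\mathcal Z)$. Let $A_z$ be $A(z)$ with entries rounded to $\delta\mathbb Z$. The *windows* of the steering are
$$T_z=\{(u,v):|v|_\infty\le\ell,\ |u-z-A_zv|_\infty\le\delta\},\qquad z\in\delta\mathbb Z^d\cap\tfrac12\mathcal Z .$$

One steering for each patch defines a linear smoother $S$. To compute $S\psi(x)$, take the first window of the patch of $x$ that contains $x$. Project $\psi$ in $L^2$ of that window onto polynomials of degree at most $N=\lceil C\log n\rceil$, and evaluate at $x$. Off $\operatorname{supp}\mu$, set $S\psi=0$.

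Let $\mathcal S$ be the family of these smoothers if $m<D$, and let $\mathcal S=\{I\}$ if $m=D$.

> **Algorithm 1.** *Input:* data, design density $p$, localization $\mu$, scale $\delta=n^{-2/(4s+m)}$.
>
> 1. Split the sample in two. For $b=1,2$, let $\hat G_b(x)$ be the average of $Y_i\nabla K_\delta(x-X_i)/p(X_i)$ over half $b$.
> 2. For each $S\in\mathcal S$, compute $\hat{\mathcal L}_S=\langle\hat G_1,\hat G_2\rangle-\langle\hat G_1-S\hat G_1,\ \hat G_2-S\hat G_2\rangle$.
> 3. Return the matrix $\hat{\mathcal L}=\hat{\mathcal L}_{\hat S}$ of largest trace.

With $e_S=G-SG$, the mean of $\hat{\mathcal L}_S$ is $\langle G,G\rangle-\langle e_S,e_S\rangle$. A wrong steering can only lower the mean, which motivates the last step. The search is exhaustive, and we make no claim of computational efficiency.

## 4 Theoretical analysis

### 4.1 Assumptions and Notation

Let $\Omega$ be the closed unit ball of $\mathbb R^D$. We observe $n$ independent pairs $(X_i,Y_i)$ with $Y_i=f(X_i)+\varepsilon_i$. The design law $P$ has a known density $p\le L$ on $\Omega$, and $\varepsilon_i\sim N(0,1)$ is independent of $X_i$.

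Fix integers $1\le d<D$, $s\ge2$ and $r\ge1$. A function $f$ belongs to $\mathcal F$ if there is a smooth $d$-dimensional submanifold $\mathcal M$, closed as a set and without boundary, such that the following hold on $\Omega$.

1. $\operatorname{dist}(x,\mathcal M)<\operatorname{reach}(\mathcal M)$, and $f=g\circ\pi$ for some $g$.
2. $f\in C^s$, and its derivatives of orders $0,\dots,s$ are bounded by $L$.
3. The orthogonal projection $V_x$ onto $T_{\pi(x)}\mathcal M$ has derivatives of orders $1,\dots,r$ bounded by $L$.

For $r=1$ and suitable $L$, condition 3 holds whenever $\Omega$ stays a fixed distance inside the reach. The case $s=4$, $r=1$ is thus a uniform version of the standing assumptions of Kokot et al. Put
$$q=\min\{D-d,\ d/r\},\qquad m=d+q,\qquad \epsilon_n=n^{-\frac{4(s-1)}{4s+m}} .$$

Since the EGOP is used as a metric, relative error matters as well as absolute error. We call a symmetric matrix $\hat{\mathcal L}$ *$\Lambda$-accurate at level $\eta$* if
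$$\Lambda^{-1}(\mathcal L(\mu)+\eta I)\preceq\hat{\mathcal L}+\eta I\preceq\Lambda(\mathcal L(\mu)+\eta I).$$
An operator norm error of at most $\eta/2$ implies 2-accuracy at level $\eta$.

Constants $c,C$ depend on $D,s,r,L$, and in upper bounds also on $\mu$ and $p$. The symbol $\lesssim$ hides such a constant and a power of $\log n$.

### 4.2 Unpredictable Fibers

Fix $\chi\in C_c^\infty((-1,2)^d)$ equal to one near $[0,1]^d$. Let $J\ge1$ and $\delta=2^{-rJ}$. For $0\le j<J$ and $k\in\mathbb Z^d$, draw $\Xi_{j,k}$ independently and uniformly from the Frobenius unit ball of $\mathbb R^{(D-d)\times d}$. Let $\mathcal M$ be the graph of
$$\phi(z)=\frac\kappa J\sum_{j=0}^{J-1}2^{-(r+1)j}\sum_k\chi(2^jz-k)\,\Xi_{j,k}\,(2^jz-k),$$
where $\kappa$ is a small constant. Write $\pi(x)=(z_\phi(x),\phi(z_\phi(x)))$.

Next draw independent phases $U_k$, uniform on $[0,2\pi]$. For a large constant $\omega$ and an amplitude $0<a\le1/2$, set
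$$\Theta(y)=\omega y_1+\sum_kU_k\chi(y-k),\qquad f(x)=a\cos\Theta(z_\phi(x)/\delta).$$
At every point, some $U_k$ enters with coefficient one. Hence, given $\phi$, the value $f(x)$ has the law of $a\cos U$ with $U$ uniform, whatever $x$ and $\delta$ are.

**Lemma 1 (Admissibility).** *If $a\le c\delta^s$, then $f\in\mathcal F$. For every probability measure $\mu$ on $\Omega$, we always have $\mathcal L(\mu)_{11}\le Ca^2\delta^{-2}$. With probability at least $0.9$, also $\mathcal L(\mu)_{11}\ge a^2\delta^{-2}/800$.*

Let $\bar P_{a,\delta}$ be the law of the sample under this prior. Let $Q_a$ be the law of a pair in which $X\sim P$ is independent of $Y=a\cos U+\varepsilon$.

A realization $\phi$ divides $\Omega$ into cells $E_k=\{x:z_\phi(x)/\delta\in k+[0,1)^d\}$. If a second realization $\phi'$ has cells $E'_l$, define
$$\operatorname{Ov}(\phi,\phi')=\sum_{k,l}P(E_k\cap E_l')^2 .$$
This is the probability that two independent design points share a cell in both partitions.

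**Lemma 2 (Reduction to Overlap).** *If $na^2\delta^d\le c$, then for independent $\phi,\phi'$,*
$$1+\chi^2(\bar P_{a,\delta},Q_a^n)\le\mathbb E\exp\big(Cn^2a^4\operatorname{Ov}(\phi,\phi')\big).$$

A partition has overlap of order $\delta^d$ with itself. The next lemma says that a random one behaves as if its overlap with any competitor were $\delta^m$.

**Lemma 3 (Overlap).** *Fix any realization $\phi'$. If $\lambda\ge0$ and $\lambda\delta^mJ^{d+2}\le c$, then*
$$\mathbb E_\phi\exp\big(\lambda\operatorname{Ov}(\phi,\phi')\big)\le e^{C/J}.$$

The law $Q_a$ does not depend on $\delta$. Two priors with the same amplitude and different scales can therefore both be close to $Q_a^n$, although their EGOPs differ by a large factor.

**Theorem 1 (Lower Bound).** *For each $\Lambda\ge1$ there are $c_\Lambda>0$ and $n_0$ with the following property. For every $n\ge n_0$, every probability measure $\mu$ on $\Omega$, and every estimator $\hat{\mathcal L}$, there is $f\in\mathcal F$ such that*
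$$\mathbb P_f\Big(\hat{\mathcal L}\text{ is }\Lambda\text{-accurate at level }c_\Lambda\,\epsilon_n(\log n)^{-(d+2)/2}\Big)\le\frac23 .$$

The constants do not depend on $\mu$. The theorem thus covers trimmed Gaussian localizations of any anisotropy, shrinking with $n$ at any speed, and non-ellipsoidal localizations as well.

### 4.3 Attaining the Bound

In this subsection, $\mu$ is fixed and has a smooth density with compact support in the interior of $\Omega$. We assume that $p$ is bounded below near this support.

**Lemma 4 (Steered Approximation).** *Every $S\in\mathcal S$ is well defined. Both $S$ and its Lebesgue adjoint $S^*$ have norm $\lesssim1$ on $L^1$, $L^2$ and $L^\infty$. For each $f\in\mathcal F$, some $S_*\in\mathcal S$ satisfies $\|e_{S_*}\|_\mu\lesssim\delta^{s-1}$.*

The slopes need only be known to accuracy $\delta$, however large $s$ is. This keeps the family small enough to match Theorem 1.

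Writing $\xi_b=\hat G_b-G$, we have
$$\hat{\mathcal L}_S=\langle G,G\rangle+\langle\xi_1+\xi_2,G\rangle-\langle e_S,e_S\rangle+R_S,\tag{1}$$
where
$$R_S=-\langle(I-S)(\xi_1+\xi_2),e_S\rangle+\langle S\xi_1,\xi_2\rangle+\langle(I-S)\xi_1,S\xi_2\rangle .$$

**Lemma 5 (Uniform Remainder).** *With probability tending to one, uniformly over $\mathcal F$,*
$$\|R_S\|\le\tfrac1{2D}\|e_S\|_\mu^2+\epsilon_n\log^Cn\qquad\text{for all }S\in\mathcal S .$$

**Theorem 2 (Upper Bound).** *Uniformly over $\mathcal F$, Algorithm 1 satisfies*
$$\|\hat{\mathcal L}-\mathcal L(\mu)\|=O_P\big(n^{-1/2}+\epsilon_n\log^Cn\big).$$
*For each $\Lambda>1$, it is $\Lambda$-accurate at level $\epsilon_n\log^Cn$ with probability tending to one.*

The submodel $f=\theta x_1$, with $\theta$ near $L/2$, has $\mathcal L(\mu)_{11}=\theta^2$. It gives the usual two-point lower bound of order $n^{-1/2}$. Together with Theorems 1 and 2, this yields the following.

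**Corollary 1 (Minimax Rate).** *Up to logarithms, the minimax error for $\mathcal L(\mu)$ over $\mathcal F$ is $n^{-1/2}+\epsilon_n$, and the smallest level of constant-factor accuracy is $\epsilon_n$. Root-$n$ estimation is possible if $m<4(s-2)$ and impossible if $m>4(s-2)$.*

### 4.4 Consequences

The modifications needed for Examples 1–3 are given in Appendix A.3.

**Example 1 (Known or Flat Manifold).** If $\mathcal M$ is known, or is unknown but affine, Theorem 2 holds with $m=d$. For affine $\mathcal M$, so does Theorem 1. The extra $q$ dimensions are therefore the cost of not knowing how the manifold bends. No finite $r$ removes this cost. If $D\le d+d/r$, the SNMH does not improve the exponent at all.

**Example 2 (Regression and Detection).** Over $\mathcal F$, the function can be estimated in $L^2(\mu)$ with error $\lesssim n^{-s/(2s+d)}$. When $r=1$ and $D\ge2d$, the prior used for Theorem 1 has this same amplitude, up to logarithms. Yet its samples cannot be told apart from samples in which $Y$ is independent of $X$. In this model, detecting any dependence is as hard as learning it.

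**Example 3 (Nonvanishing Gradient).** The loss is not caused by small gradients. For $d\ge2$, Theorem 1 holds on the subclass where $|\nabla f|\ge L/4$ everywhere, with $m$ replaced by $\min\{D,d+(d-1)/r\}$. This still exceeds $d$.

**Example 4 (Local EGOP Learning).** The matrix $h\mathcal L^{-1}$, capped at $\zeta$, is within a factor two of $h(\mathcal L+h\zeta^{-1}I)^{-1}$. Reproducing it up to constants is thus equivalent to constant-factor accuracy at level $h/\zeta$. Take $s=4$, $r=1$, $D\ge2d$ and $\zeta$ fixed. Up to logarithms, an oracle step from a fixed smooth localization can be reproduced uniformly over $\mathcal F$ exactly when
$$h\ge n^{-6/(d+8)} .$$
No prescribed localization permits a smaller $h$. The bandwidth $n^{-4/(2d+5)}$, which corresponds to the rate stated by Kokot et al., lies above this threshold. The attainable mean squared error $n^{-8/(d+8)}$ of Example 2 lies below it.

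## 5 Discussion and Future Work

The SNMH reduces regression to dimension $d$, but it reduces EGOP estimation only to dimension $\min\{D,d+d/r\}$. The lower bound relies on two freedoms in the model. First, as in multi-index regression, the design need not reveal the manifold. Second, the function need not determine its fibers stably. An informative design or a quantitative rank condition on the Hessian may permit faster rates.

Our upper bound requires a known design density and a fixed localization, and its logarithmic factor depends on $D$. We do not obtain matching upper bounds for shrinking localizations, or lower bounds for localizations chosen from the data. Whether the rate can be attained in polynomial time is also open.

## References

- Arias-Castro, E., Candès, E. J., Helgason, H., and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.
- Benjamini, I., Pemantle, R., and Peres, Y. (1998). Unpredictable paths and percolation. *Ann. Probab.* 26.
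- Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.
- Cloninger, A. and Klock, T. (2021). A deep network construction that adapts to intrinsic dimensionality beyond the domain. *Neural Networks* 141.
- Donoho, D. L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* 6.
- Federer, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93.
- Häggström, O. and Mossel, E. (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *Ann. Probab.* 26.
- Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.
- Kokot, A., Hemmady, A., Thiyageswaran, V., and Meila, M. (2026). Local EGOP for continuous index learning. arXiv:2601.07061.
- Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
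- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
- Samarov, A. M. (1993). Exploring regression structure using nonparametric functional estimation. *J. Amer. Statist. Assoc.* 88.
- Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.
- Trivedi, S., Wang, J., Kpotufe, S., and Shakhnarovich, G. (2014). A consistent estimator of the expected gradient outerproduct. *UAI.*
- Wu, Y. and Maggioni, M. (2026). The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.
- Zhu, L., Davis, D., Drusvyatskiy, D., and Fazel, M. (2026). Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082.

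## Appendix A. Proofs

We use two facts from Federer (1959, Theorems 4.8 and 4.18).

- If $w$ is normal to $\mathcal M$ at $y$ and $|w|<\operatorname{reach}(\mathcal M)$, then $\pi(y+w)=y$.
- The reach is at least $\tau$ if $\operatorname{dist}(y'-y,T_y\mathcal M)\le|y'-y|^2/(2\tau)$ for all $y,y'\in\mathcal M$.

We also use that a ball of $C^r$ functions on a $d$-dimensional cube has a sup-norm $\delta$-net of size at most $\exp(C\delta^{-d/r})$ (Kolmogorov and Tikhomirov, 1959).

### A.1 Unpredictable Fibers

In bounds of the form $C\kappa$, the constant does not depend on $\kappa$. We fix $\kappa$ small enough for all such bounds below.

**Proof of Lemma 1.** At each level, boundedly many terms of $\phi$ are nonzero at any point. Since $2^{-j}\ge\delta$,
$$|D^l\phi|\le C_l\kappa\quad(0\le l\le r+1),\qquad |D^l\phi|\le C_l\kappa\,\delta^{2-l}\quad(l\ge2).\tag{2}$$
By Taylor's theorem and Federer's criterion, the reach is at least $1/(C\kappa)>2$. Every point of $\Omega$ is within distance $2$ of $\mathcal M$.

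For $x=(u,v)$, the nearest point $(z,\phi(z))$ satisfies
$$u=\Psi_\phi(z,v):=z-D\phi(z)^T(v-\phi(z)).$$
On the slab $|v|<2$, the map $(z,v)\mapsto(\Psi_\phi(z,v),v)$ is $C\kappa$-close to the identity in $C^1$. It is therefore a diffeomorphism of the slab. Its inverse is $x\mapsto(z_\phi(x),v)$, which is also $C\kappa$-close to the identity in $C^1$.

By (2), the derivatives of $\Psi_\phi$ of orders $1,\dots,r$ are bounded, and hence so are those of $z_\phi$. The projection $V_x$ is a smooth function of $D\phi(z_\phi(x))$. Its derivatives of orders $1,\dots,r$ are thus at most $C\kappa\le L$.

Again by (2), the rescaled map $\delta^{-1}\Psi_\phi(\delta\,\cdot)$ has bounded derivatives of each positive order, uniformly in $\delta$. The same then holds for $\delta^{-1}z_\phi(\delta\,\cdot)$. Therefore $|D^lf|\le C_la\delta^{-l}$. This gives $f\in\mathcal F$ and the upper bound on $\mathcal L(\mu)_{11}$.

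Finally, $|\partial_1z_\phi-e_1|\le1/2$, and $\nabla\Theta-\omega e_1$ is bounded independently of $\omega$. For large $\omega$ we get $\nabla\Theta\cdot\partial_1z_\phi\ge1$, so
$$|\partial_1f(x)|\ge a\delta^{-1}|\sin\Theta(z_\phi(x)/\delta)| .$$
At each $x$ the phase is uniform modulo $2\pi$, so the sine is below $1/20$ in absolute value with probability at most $1/20$. By Markov's inequality, with probability at least $0.9$ this happens on a set of $\mu$-measure at most $1/2$. The lower bound follows. ∎

**Proof of Lemma 2.** Let $\nu$ be the law of $a\cos U+\varepsilon$, and let $1+\rho_t$ be the density of $N(t,1)$ with respect to $\nu$. Put $H(t,t')=\int\rho_t\rho_{t'}\,d\nu$. Since $\mathbb E\rho_{a\cos U}=0$,
$$\mathbb E\,H(a\cos U,t')=0\quad\text{for every }t'.\tag{3}$$
The $\chi^2$ divergence is convex in its second argument. Hence $H(t,t)\le e^{4a^2}-1\le8a^2$ for $|t|\le a$. By Cauchy–Schwarz, $|H|\le8a^2$ on $[-a,a]^2$.

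For independent draws $f,f'$ from the prior,
$$1+\chi^2(\bar P_{a,\delta},Q_a^n)=\mathbb E\Big(1+\int H(f,f')\,dP\Big)^n\le\mathbb E\exp\sum_{k,l}Z_{kl},$$
where $Z_{kl}=n\int_{E_k\cap E'_l}H(f,f')\,dP$. Condition on $\phi,\phi'$. Then
$$|Z_{kl}|\le B_{kl}:=8na^2P(E_k\cap E'_l).$$
Each cell has probability at most $C\delta^d$. Bounding row and column sums gives $\|B\|\le Cna^2\delta^d$. Also, $\|B\|_F^2=64n^2a^4\operatorname{Ov}(\phi,\phi')$.

On $E_k$, the function $f$ depends only on the block of phases $(U_{k'})_{|k'-k|_\infty\le1}$. Divide the pairs $(k,l)$ into $9^d$ classes by their residues modulo 3. By convexity, it suffices to bound $\mathbb E\exp(9^d\sum Z_{kl})$ with the sum restricted to one class. Within a class, distinct indices use independent blocks. By (3), $Z_{kl}$ has mean zero in either of its two blocks when the other is fixed.

Let $\beta_k,\beta'_l$ be independent variables equal to $2$ with probability $1/3$ and to $-1$ otherwise. Their mean is zero, and all their higher moments are at least one. We claim that for any sequence of pairs in the class,
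$$\mathbb E\prod_iZ_{k_il_i}\le\mathbb E\prod_iB_{k_il_i}\beta_{k_i}\beta'_{l_i}.$$
If some $k$ or some $l$ occurs exactly once, both sides vanish. Otherwise $\prod_iB_{k_il_i}$ lies between them. Expanding the exponential, we may therefore replace $Z_{kl}$ by $B_{kl}\beta_k\beta'_l$.

By Hoeffding's lemma, we may then replace first $\beta$ and next $\beta'$ by independent $N(0,9/4)$ variables. For independent standard Gaussian vectors and $\|M\|\le1/2$,
$$\mathbb E\exp(\gamma^TM\gamma')=\det(I-M^TM)^{-1/2}\le\exp\|M\|_F^2 .$$
Apply this to $\frac94 9^d$ times the relevant submatrix of $B$, and average over $\phi,\phi'$. ∎

**Proof of Lemma 3.** We reduce the overlap to a local quantity, bound that quantity using one scale, and then iterate over scales.

*Step 1: a local bound.* Suppose that $x=(u,v)$ and $\tilde x=(\tilde u,\tilde v)$ share a cell in both partitions. The map $\Psi_\phi$ is Lipschitz in $z$ and affine in $v$, so
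$$\tilde u-u=-D\phi(z_\phi(x))^T(\tilde v-v)+O(\delta).$$
The same holds for $\phi'$. Subtracting gives $|\Delta(z_\phi(x),v)^T(\tilde v-v)|\le C_0\delta$, where
$$\Delta(z,v)=D\phi(z)-D\phi'\big(z_{\phi'}(\Psi_\phi(z,v),v)\big).$$
Define
$$\Gamma(z)=\iint_{|v|,|\tilde v|\le1}\mathbf 1\{|\Delta(z,v)^T(\tilde v-v)|\le C_0\delta\}\,dv\,d\tilde v .$$
Change variables from $u,\tilde u$ to $z=z_\phi(x)$ and $\tilde z=z_\phi(\tilde x)$. The Jacobians and $p$ are bounded, and $|z-\tilde z|\le\sqrt d\,\delta$. Hence
$$\operatorname{Ov}(\phi,\phi')\le C_1\delta^d\int_{[-2,2)^d}\Gamma(z)\,dz.\tag{4}$$
Note that $\Gamma(z)$ depends on $\phi$ only through $\phi(z)$ and $D\phi(z)$.

*Step 2: one scale.* Fix $j<J$ and $z\in2^{-j}(k+[0,1)^d)$. Condition on all the matrices except $\Xi=\Xi_{j,k}$, and put $t=\kappa2^{-rj}/J$. Since $\chi=1$ near $[0,1]^d$,
$$D\phi(z)=\text{const}+t\,\Xi,\qquad\phi(z)=\text{const}+t\,\Xi\,(z-2^{-j}k).$$
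Fix $v\ne\tilde v$, and let $e$ be the unit vector along $w=\tilde v-v$. Decompose $\Xi=\Xi^\perp+ey^T$ with $y=\Xi^Te\in\mathbb R^d$, and hold $\Xi^\perp$ fixed.

The first term of $\Delta(z,v)^Te$ is $ty$ plus a constant. The point $\Psi_\phi(z,v)$ is $Ct$-Lipschitz in $y$. Since $D\phi'\circ z_{\phi'}$ is $C\kappa$-Lipschitz, the second term is $C\kappa t$-Lipschitz in $y$. For small $\kappa$, the map $y\mapsto\Delta(z,v)^Te$ thus multiplies distances by at least $t/2$.

It follows that the set of $y$ with $|\Delta^Tw|\le C_0\delta$ has diameter at most $4C_0\delta/(t|w|)$. By Fubini's theorem and $q\le d$, this event has probability at most
$$C\min\{1,\delta/(t|w|)\}^{q}.$$
Now integrate over $w\in\mathbb R^{D-d}$, using $q\le D-d$. The region $|w|\le\delta$ contributes at most $C\delta^q$. The region $\delta\le|w|\le2$ contributes at most $C(\delta/t)^q\log(2/\delta)$.

Let $\mathbb E_j$ denote expectation given the levels below $j$, and put $\Gamma_j=\mathbb E_j\Gamma$. We have shown that
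$$\Gamma_j(z)\le CJ^{d+1}(2^{rj}\delta)^q\tag{5}$$
for $j<J$. The bound also holds for $j=J$, because $\Gamma_J=\Gamma\le C$ and $2^{rJ}\delta=1$.

*Step 3: all scales.* The integrals $W_j=\int_{[-2,2)^d}\Gamma_j$ form a martingale. Write $W_{j+1}=\sum_kw_k$, where $w_k$ is the integral of $\Gamma_{j+1}$ over the cube $2^{-j}(k+[0,1)^d)$. By (5) and $rq\le d$,
$$0\le w_k\le CJ^{d+1}\delta^q\,2^{(rq-d)j}\le b:=CJ^{d+1}\delta^q .$$
This bound is the same at every scale. Also, $W_0\le Cb$.

Given the levels below $j$, the variable $w_k$ depends only on the $\Xi_{j,k'}$ with $|k'-k|_\infty\le1$. The $w_k$ in each residue class modulo 3 are therefore conditionally independent.

Suppose that $\theta\ge0$ and $3^d\theta b\le1/J$. From $e^x\le1+x+x^2$ on $[0,1]$,
$$\mathbb E_j\exp(3^d\theta w_k)\le\exp\big(3^d\theta(1+1/J)\,\mathbb E_jw_k\big).$$
Hölder's inequality over the $3^d$ classes then gives
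$$\mathbb E_j\exp(\theta W_{j+1})\le\exp\big(\theta(1+1/J)W_j\big).\tag{6}$$
Put $\theta_0=C_1\lambda\delta^d$. The hypothesis of the lemma ensures that $3^{d+1}\theta_0b\le1/J$. Since $(1+1/J)^J\le3$, we can apply (6) for $j=J-1,\dots,0$ in turn. With (4),
$$\mathbb E\,e^{\lambda\operatorname{Ov}}\le\mathbb E\,e^{\theta_0W_J}\le e^{3\theta_0W_0}\le e^{C/J}.\qquad∎$$

**Proof of Theorem 1.** Let $\delta_0=2^{-rJ_0}$, where $J_0$ is the least integer with
$$n^2\delta_0^{4s+m}(\log n)^{d+2}\le c_2$$
for a small constant $c_2$. Then $J_0\asymp\log n$. Let $\delta_1=2^{-r(J_0+J_*)}$, where $J_*$ is a constant chosen below, and take $a=c\delta_1^s$.

For large $n$, Lemmas 1–3 apply at both scales, with $\lambda=Cn^2a^4$. In particular, the hypothesis of Lemma 2 holds because $m\le2d$ gives $(na^2\delta^d)^2\le n^2a^4\delta^m$. Both mixtures thus have $\chi^2$ divergence $O(1/\log n)$ from $Q_a^n$. The total variation distance between them tends to zero, and neither depends on $\mu$.

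Let $\eta=Ca^2\delta_0^{-2}$, with $C$ from Lemma 1. Under the first prior, $\mathcal L(\mu)_{11}\le\eta$. Choose $J_*$ so large that $a^2\delta_1^{-2}/800>2\Lambda^2\eta$. Under the second prior, $\mathcal L(\mu)_{11}>2\Lambda^2\eta$ with probability at least $0.9$.

Suppose that, for every $f\in\mathcal F$, the estimator is $\Lambda$-accurate at level $\eta$ with probability above $2/3$. Decide for the second prior when $\hat{\mathcal L}_{11}+\eta>2\Lambda\eta$. The two error probabilities sum to at most $1/3+1/3+0.1$. This is impossible for large $n$.

Finally,
$$\eta\asymp\delta_0^{2(s-1)}\asymp\epsilon_n(\log n)^{-\frac{2(s-1)(d+2)}{4s+m}}\ge\epsilon_n(\log n)^{-(d+2)/2}.$$
Accuracy at one level implies accuracy at every larger level, which completes the proof. ∎

### A.2 Attaining the Bound

We take $\ell_0$ so small that all windows lie in a fixed compact set, near which $p$ is bounded below. Lebesgue norms of test functions and of $\xi_b$ are taken over this set.

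**Proof of Lemma 4.** The case $\mathcal S=\{I\}$ is trivial, so consider the steered family.

*Windows.* For small $\ell$ and $|v|_\infty\le\ell$, the map $z\mapsto A(z)v$ is $\frac14$-Lipschitz in the sup norm. If $(u,v)$ lies in the patch, then $z\mapsto u-A(z)v$ is a contraction of $\frac14\mathcal Z$ into itself. The lattice point nearest its fixed point gives a window containing $(u,v)$. Thus $S$ is well defined.

The same Lipschitz bound shows that $T_z\cap T_{z'}\ne\emptyset$ forces $|z-z'|_\infty\le4\delta$. Each point therefore lies in boundedly many windows of $S$.

A window is an affine image of a cube, with volume of order $\delta^d$. Tensor Legendre polynomials give an orthonormal basis of its polynomial space with $\lesssim1$ elements, each of sup norm $\lesssim\delta^{-d/2}$. Hence the kernel of $S$ satisfies
$$|S(x,y)|\lesssim\delta^{-d}\sum_T\mathbf 1_T(x)\mathbf 1_T(y).$$
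Its row and column integrals are $\lesssim1$, which proves the norm bounds.

*The true slopes.* The function $f$ is constant on the convex set $(x+\ker V_x)\cap\Omega$. To see this, move along a segment from $x$ in that set. While the distance to $\pi(x)$ is below the reach, the nearest point remains $\pi(x)$. That distance then equals the distance to $\mathcal M$, which never attains the reach on $\Omega$.

At the center of a patch, choose a largest minor of a basis of $\ker V_0$. This gives a splitting in which $\ker V_0=\{u=Av\}$, with entries of $A$ at most one in absolute value. For small $\ell_0$, condition 3 lets us write $\ker V_{(z,0)}=\{u=A(z)v\}$ with $\|A\|_{C^r(\mathcal Z)}\le C$. Thus
$$f(z+A(z)v,v)=f(z,0)\qquad(z\in\mathcal Z,\ |v|_\infty\le\ell_0).\tag{7}$$
Let $S_*$ use, on each patch, this splitting and the net element nearest to $A$.

*Approximation on a window.* Fix a window $T=T_z$ of $S_*$, and use the affine coordinates $y=(u-z-A(z)v)/\delta$ and $v$. On the $\delta$-neighborhood of $T$, we have $|y|\le C$ and $|v|_\infty\le2\ell$.

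Fix nodes $y_i\in[0,1]^d$ that are unisolvent for polynomials of degree less than $s$. Put $z_i=z+\delta y_i$. The fiber through $(z_i,0)$ passes, at height $v$, through
$$y_i(v)=y_i+\delta^{-1}(A(z_i)-A(z))v .$$
We have $|y_i(v)-y_i|\le C|v|$, also for complex $v$. For small $\ell$, the interpolation matrix at these nodes therefore has a bounded inverse on the complex polydisc $|v|_\infty\le4\ell$.

Let $F_v(y)$ be the polynomial of degree less than $s$ with $F_v(y_i(v))=f(z_i,0)$. These values do not depend on $v$. Hence the coefficients of $F_v$ are bounded and holomorphic on the polydisc.

For real $v$, (7) says that $F_v$ interpolates $f$ on the slice at height $v$. On $|y|\le C$, that slice is within $C\delta^s$ of its Taylor polynomial in $y$ of degree $s-1$. By stability of the interpolation, it is also within $C\delta^s$ of $F_v$.

Truncate the power series of the coefficients in $v$ at total degree $N-s$. By Cauchy's estimates, the added error on $|v|_\infty\le2\ell$ is at most $C(3/4)^N\le\delta^s$. We obtain a polynomial $F_T$ of degree at most $N$ with $|f-F_T|\le C\delta^s$ on the $\delta$-neighborhood of $T$.

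On $T$, the field $G$ is therefore within $C\delta^{s-1}$ of the polynomial $\nabla K_\delta*F_T$. The projection on $T$ reproduces this polynomial and has $L^\infty$ norm $\lesssim1$. Hence $|e_{S_*}|\lesssim\delta^{s-1}$ on $\operatorname{supp}\mu$. ∎

**Proof of Lemma 5.** For a fixed scalar function $\psi$, each coordinate of $\int\xi_b\psi\,dx$ is a centered average of variables $Y_i\psi^\sharp(X_i)/p(X_i)$. Here $\psi^\sharp$ is, up to sign, the convolution of $\psi$ with a derivative of $K_\delta$. So $\|\psi^\sharp\|_k\le C\delta^{-1}\|\psi\|_k$ for $k=2,\infty$.

The variance of this average is at most $C\delta^{-2}\|\psi\|_2^2/n$. Since $\mathbb E[|Y|^k\mid X]\le C^kk!$, Bernstein's inequality gives, with probability at least $1-Ce^{-t}$,
$$\Big|\int\xi_b\psi\,dx\Big|\le C\delta^{-1}\Big(\|\psi\|_2\sqrt{t/n}+\|\psi\|_\infty\,t/n\Big).\tag{8}$$

If $m=D$, then $R_I=\langle\xi_1,\xi_2\rangle$. Conditioning on the second half,
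$$\mathbb E\|R_I\|^2\le C\delta^{-2}n^{-1}\mathbb E\|\xi_2\|_2^2\le C\delta^{-4-D}n^{-2}=C\epsilon_n^2 .$$
Markov's inequality settles this case.

Now let $m<D$, and put $M=\delta^{-d}$. The whole family $\mathcal S$ uses only polynomially many windows, because the slopes were rounded. Apply (8) with $t=C\log n$ to all their basis functions. With probability tending to one, for all $S$,
$$\|S\xi_b\|_\infty\lesssim\delta^{-1}\big(\sqrt{M/n}+M/n\big),\qquad\|S\xi_b\|_2\lesssim\delta^{-1}\sqrt{M/n}.\tag{9}$$
The first bound is immediate, and it implies the second when $M\le n$. When $M>n$, use $\|S\xi_b\|_2^2\le\|S\xi_b\|_\infty\|S\xi_b\|_1$. Here $\|S\xi_b\|_1\lesssim\|\xi_b\|_1\le C\delta^{-1}$ whenever the average of $|Y_i|$ is bounded, which has probability tending to one. The event (9) depends only on half $b$.

Next take $t=\log(n|\mathcal S|)$, so that $t\lesssim\delta^{-d/r}\le M$. The choice of $\delta$ gives
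$$\sqrt{Mt}/n\lesssim\delta^{2s},\qquad t/n\lesssim\delta^{2s}.\tag{10}$$
We apply (8) to each term of $R_S$, with a union bound over $\mathcal S$. Below, $\mu$ also denotes its density.

For the first term, the test functions are the coordinates of $(I-S^*)(\mu e_S)$. Their $L^2$ norms are $\lesssim\|e_S\|_\mu$, and their sup norms are $\lesssim1$. This term is therefore
$$\lesssim\delta^{s-1}\|e_S\|_\mu+\delta^{2s-1}.$$

For the second term, condition on the first half and test $\xi_2$ against $\mu S\xi_1$. For the third, condition on the second half and test $\xi_1$ against $(I-S^*)(\mu S\xi_2)$. By (9) and (10), both terms are
$$\lesssim\delta^{-2}\Big(\frac{\sqrt{Mt}}n+\frac{\sqrt{Mt}}n\sqrt{\frac tn}+\frac{Mt}{n^2}\Big)\lesssim\delta^{2s-2}.$$
Since $\delta^{2s-2}=\epsilon_n$, the inequality $xy\le x^2/(2D)+Dy^2/2$ finishes the proof. ∎

**Proof of Theorem 2.** We first bound the smoothing bias. We have
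$$\langle G,G\rangle-\mathcal L(\mu)=\langle G-\nabla f,G-\nabla f\rangle+2\langle G-\nabla f,\nabla f\rangle .$$
The first term is $O(\epsilon_n)$, because $|G-\nabla f|\le C\delta^{s-1}$.

For the second, multiply $f$ by a cutoff equal to one near $\operatorname{supp}\mu$. The entries are sums of integrals $\int(K_\delta*F_1-F_1)F_2\,dx$, where $F_1=\partial_if$ and $F_2=\mu\,\partial_jf$ are bounded in the Sobolev space $H^{s-1}$. The moment conditions give $|\hat K(\delta y)-1|\le C|\delta y|^{2s-2}$. By Plancherel's theorem, this term is also $O(\epsilon_n)$.

Now work on the event of Lemma 5. Taking traces in (1) and using $\operatorname{tr}\hat{\mathcal L}_{\hat S}\ge\operatorname{tr}\hat{\mathcal L}_{S_*}$, we get
$$\tfrac12\|e_{\hat S}\|_\mu^2\le\tfrac32\|e_{S_*}\|_\mu^2+2D\epsilon_n\log^Cn\lesssim\epsilon_n.\tag{11}$$
Consequently,
$$\big\|\hat{\mathcal L}-\mathcal L(\mu)-\langle\xi_1+\xi_2,G\rangle\big\|\lesssim\epsilon_n.\tag{12}$$
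The test functions in the linear term are $\psi=\mu G_j$. They have bounded gradients because $s\ge2$. Moving the derivative from $K_\delta$ to $\psi$ shows that $\psi^\sharp$ is bounded. The linear term is thus $O_P(n^{-1/2})$, which proves the first claim.

For the second claim, let $\psi_k$ be an $L^2(\mu)$-orthonormal basis of the span of the coordinates of $G$. Put
$$\Upsilon^2=\sum_k\Big|\int(\xi_1+\xi_2)\psi_k\,d\mu\Big|^2 .$$
There are at most $D$ terms, so $\mathbb E\Upsilon^2\le C\delta^{-2}/n\le C\epsilon_n$. For every unit vector $w$,
$$|w^T\langle\xi_1+\xi_2,G\rangle w|\le\Upsilon\,\big(w^T\mathcal L(\mu)w+C\epsilon_n\big)^{1/2}.$$
Combine this with (12) and Markov's inequality. For a large enough $C$, with probability tending to one,
$$|w^T(\hat{\mathcal L}-\mathcal L(\mu))w|\le\frac{w^T\mathcal L(\mu)w+\epsilon_n\log^Cn}{\log n}\qquad\text{for all unit }w .$$
This implies $\Lambda$-accuracy for large $n$. ∎

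### A.3 Consequences

**Example 1.** For known $\mathcal M$, take $\mathcal S=\{S_*\}$, which depends only on $\mathcal M$. For affine $\mathcal M$, use only constant slope fields. In both cases $t\lesssim1$, so (10) holds with $\delta=n^{-2/(4s+d)}$. For the lower bound, take $\phi=0$ and replace Lemma 3 by $\operatorname{Ov}(0,0)\le C\delta^d$.

**Example 2.** Run Algorithm 1 with $K_\delta$ in place of $\nabla K_\delta$, with $\delta=n^{-1/(2s+d)}$, and with the steered family for $r=1$. Then (10) holds, and each factor $\delta^{-1}$ due to differentiation disappears. Thus (11) becomes $\|e_{\hat S}\|_\mu\lesssim\delta^s$, and (9) gives $\|\hat S\xi_1\|_\mu\lesssim\delta^s$. Since $|f-K_\delta*f|\le C\delta^s$, we obtain $\|\hat S\hat G_1-f\|_\mu\lesssim\delta^s$.

The statement on detection is the bound $\chi^2(\bar P_{a,\delta_0},Q_a^n)\to0$ from the proof of Theorem 1. The last argument in the proof of Lemma 1, applied to the cosine, shows that $\|f\|_\mu\ge ca$ with prior probability at least $0.9$.

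**Example 3.** Construct $\phi$ in the variables $z_1,\dots,z_{d-1}$ only, and leave $\Theta$ unchanged. The last coordinate of $z_\phi(x)$ is then $u_d$. We may therefore add $Lu_d/2$ to $f$, and for $a\le c\delta^s$ the sum lies in $\mathcal F$ and has gradient of norm at least $L/4$. This known summand changes neither $\mathcal L(\mu)_{11}$ nor the distance between the mixtures.

Lemma 2 and (4) are unchanged, and $\Gamma$ does not depend on $z_d$. Steps 2 and 3 of Lemma 3 now run in dimension $d-1$. They require only $q\le D-d$ and $rq\le d-1$, which gives the stated exponent.
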